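# Limiting shapes of the base distribution in time-varying multi-server queues, without and with retrials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted fluid and diffusion models of Ko and Gautam depend on the centered law of the system state, which they call the base distribution and replace by a Gaussian law. We ask which shapes this law can really take.

For the Markovian multi-server queue with abandonments, no retrials, a deterministic initial state and arbitrary time-varying parameters, we find all weak limits under affine normalizations whose scale tends to infinity. No heavy-traffic regime is assumed. If the abandonment rate never exceeds the service rate, the limits are exactly the nondecreasing convex functions of a Gaussian variable. If it is never below the service rate, they are exactly the nondecreasing concave functions. If the order of the two rates may change once, every law is a limit.

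With retrials and constant service, abandonment and retrial parameters, we determine exactly when all many-server limits of each population are of the convex type, and when they are all of the concave type. The same conditions decide whether the fluid model bounds the mean for every arrival and staffing pattern.

## 1 Introduction

This paper concerns the shape of the queue-length distribution in time-varying multi-server queues. Ko and Gautam [8] observe that the fluid model of such a queue gives the exact mean once its rate functions are averaged over the centered law of the state, the *base distribution*. Since that law is unknown, they substitute a Gaussian one. They close by suggesting a study of how the rate functions affect the shape of the density. We take this up as a classification problem: *as the parameters range over all functions of time, which base distributions appear in the limit?*

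Existing limit theorems identify the shape one regime at a time. Under many-server scaling it is Gaussian when critical loading occurs only at isolated times (Mandelbaum et al. [11], Liu and Whitt [9]). Persistent critical loading leads to diffusions with piecewise linear drift, whose laws need not be Gaussian (Halfin and Whitt [6], Garnett et al. [5], Mandelbaum et al. [10], Puhalskii [14]). These theorems fix a scaling in advance. A general time-varying queue, however, may pass through any number of regimes, on different scales of space and time, before it is observed.

A second line of work deals with finite systems. Massey and Pender [12] improve on the Gaussian base by using a quadratic function of a Gaussian variable. The closest rigorous results are those of Daw and Pender [2], who bound moments and generating functions of the queue without retrials. In particular, their Theorem 3.2 says that the fluid model lies below the mean when the abandonment rate is below the service rate, and above it in the opposite case. This does not cover retrials. Yet in Table 3 of [8], all one hundred errors of the fluid model for the retrial queue have the same sign.

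Our contributions are as follows.

1. For queues without retrials and with a deterministic initial state, we classify the limiting shapes over all scalings at once (Theorem 2). The main step is a maximum principle for birth–death chains whose constants depend on neither the rates nor the horizon (Lemma 2).
2. For queues with retrials and constant service, abandonment and retrial parameters, we find the exact parameter regions in which the sign of the fluid error, and the direction of skewness in the many-server limit, do not depend on arrivals and staffing (Theorem 3).

The shape classes come from van Zwet's convex transform order [15]. For Gaussian noise, their link with convexity is Ehrhard's inequality [3], which we use in Theorem 3. It does not yield Theorem 2, where no approximation by Gaussian noise is available. The differential expression in our maximum principle corresponds to the criterion of Ishige, Salani and Takatsu [7, Theorem 1.6] for concavity properties preserved by the heat equation. The additional task here is to control lattice effects and state-dependent jump rates uniformly.

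Section 2 states the problem, and Section 3 collects facts about the shape classes. Sections 4 and 5 treat queues without and with retrials. Section 6 returns to the adjusted models, and Section 7 concludes. Two lemmas are proved in Appendix A.

## 2 Problem description

We use the model of [8, 10]. The state is $X(t)=(x_1(t),x_2(t))$, where $x_1$ counts customers in the service node and $x_2$ counts those in the retrial queue. It has the following jumps $l_j$ and rates $f_j$.

| Event | $l_j$ | $f_j(t,x)$ |
|---|---|---|
| arrival | $(1,0)$ | $\lambda_t$ |
| retrial | $(1,-1)$ | $\mu^2_t x_2$ |
| service | $(-1,0)$ | $\mu^1_t(x_1\wedge n_t)$ |
| abandon and retry later | $(-1,1)$ | $\beta_t(1-p_t)(x_1-n_t)^+$ |
| abandon and leave | $(-1,0)$ | $\beta_tp_t(x_1-n_t)^+$ |

A *system* consists of a horizon $T<\infty$, a deterministic $X(0)$, and nonnegative bounded measurable parameters on $[0,T]$, with $n_t$ an integer and $p_t\le1$. Its drift is $F=\sum_j l_jf_j$. Its fluid model $\bar X=(\bar x_1,\bar x_2)$ solves $d\bar X/dt=F(t,\bar X)$ with $\bar X(0)=X(0)$.

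A system is *without retrials* if $p_t\equiv1$ and $x_2(0)=0$. It is *patient* if $\beta_t\le\mu^1_t$ for all $t$, and *impatient* if $\beta_t\ge\mu^1_t$ for all $t$.

The law of a real random variable $\xi$ is a *limiting shape* of a family of systems if the family contains a sequence for which

$$\frac{x_1^N(T_N)-c_N}{a_N}\Rightarrow\xi\qquad\text{for some }c_N\in\mathbf R\text{ and }a_N\to\infty. \tag{1}$$

The parameters for different $N$ need not be related in any way. The set of limiting shapes is invariant under increasing affine maps, and a diagonal argument shows that it is weakly closed. Our objective is to identify this set.

## 3 Summary of convex transforms of the Gaussian law

Let $Z$ be standard Gaussian, with distribution function $\Phi$ and density $\phi$. Let $\mathcal C_+$ be the set of laws of $h(Z)$ with $h:\mathbf R\to\mathbf R$ nondecreasing and convex. Define $\mathcal C_-$ in the same way with $h$ nondecreasing and concave.

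The quantile function of $h(Z)$ is $h\circ\Phi^{-1}$. Hence both classes are weakly closed, and their intersection consists of the Gaussian laws and the point masses. The exponential and half-normal laws belong to $\mathcal C_+$. The uniform law belongs to neither class.

**Theorem 1 (Ehrhard [3]; see [1, Section 4.2]).** *Let $B$ be a centered Gaussian element of a separable Banach space, and let $H$ be a continuous convex function on that space. Then $x\mapsto\Phi^{-1}(P(H(B)\le x))$ is concave on the set where the probability is positive. Equivalently, the law of $H(B)$ lies in $\mathcal C_+$.*

We also need two elementary properties. The first is due to van Zwet [15].

**Proposition 1.** *Let $\xi$ have finite variance and a law in $\mathcal C_\pm$.*

*(a) If $E|\xi|^3<\infty$, then $\pm E(\xi-E\xi)^3\ge0$.*

*(b) For every $c$,*
$$\pm\big\{Cov[\xi,(\xi-c)^+]-P(\xi>c)\,Var[\xi]\big\}\ge0.$$
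*The inequality is strict if $\xi$ is not Gaussian and $0<P(\xi>c)<1$.*

*Proof.* Write $\xi=h(Z)$ and put
$$\tau(z)=h'(z)\int_0^1E\,h'\big(rz+\sqrt{1-r^2}\,Z\big)\,dr.$$
We have $Cov[1_{Z>a},1_{Z>b}]=\int_0^1\phi_r(a,b)\,dr$, where $\phi_r$ is the standard bivariate Gaussian density with correlation $r$. Hoeffding's covariance formula and Tonelli's theorem then give the classical identity
$$Cov[\xi,f(\xi)]=E[\tau(Z)f'(\xi)]$$
for monotone, locally Lipschitz $f$ with $f(\xi)$ and $\xi f(\xi)$ integrable. It extends to differences of such functions.

The third central moment is therefore $2Cov[\tau(Z),h(Z)]$, and the expression in braces is $Cov[\tau(Z),1_{h(Z)>c}]$. Both factors of $\tau$ are nonnegative. Both are nondecreasing for convex $h$ and nonincreasing for concave $h$. Chebyshev's covariance inequality gives the signs.

If $0<P(\xi>c)<1$, equality in (b) forces $\tau$ to be a positive constant. Then $h'$ is constant. ∎

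## 4 Limiting shapes without retrials

The basic idea is to find a local inequality that describes $\mathcal C_-$ and is nearly preserved by the forward equations. Some allowance for the lattice is needed, since an impatient system can have a Poisson law, which is skewed to the right.

We work with a finite auxiliary chain. A *regular chain* is a birth–death chain on $\{0,\dots,L\}$ in which a death in state $0$ leads to an absorbing state $-1$. Its birth rates $b_k(t)$ and death rates $d_k(t)$, $0\le k\le L$, are continuous in $t$, and:

- $k\mapsto b_k$ is nonincreasing and concave, with $b_L=0$;
- $k\mapsto d_k$ is positive, nondecreasing and convex;
- the initial law on $\{0,\dots,L\}$ is proportional to $\rho^{|k-k_0|}$, for some state $k_0$ and some $\rho\in(0,1)$.

For $0\le k\le L$, let $\pi_k(t)>0$ be the probability of state $k$. By convention, $\pi_{-1}=\pi_{L+1}=0$. Let $u_k(t)$ be the probability of $\{-1,\dots,k\}$, including the absorbed mass. The forward equations are

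$$\dot u_k=d_{k+1}\pi_{k+1}-b_k\pi_k,\qquad \dot\pi_k=\dot u_k-\dot u_{k-1}. \tag{2}$$

Define
$$y_k=\frac1{\pi_k}-\frac1{\pi_{k+1}}\quad(0\le k<L),\qquad I=\phi\circ\Phi^{-1},\qquad\gamma_0=\frac{I'}{I}.$$
For a finely discretized Gaussian law, $y_k$ is close to $\gamma_0(u_k)$, whatever the mean and variance. The next two lemmas bound $y_k$ from below. Their proofs are in Appendix A.

**Lemma 1.** *In a regular chain, $y_k\ge-1/(1-u_k)$ for all $t$ and all $0\le k<L$.*

**Lemma 2.** *For each $\varepsilon\in(0,1/2)$ there is $\pi_*\in(0,\varepsilon]$, depending only on $\varepsilon$, with the following property. In every regular chain with $\rho\le\pi_*$, for all $t$ and all $0\le k<L$,*
$$\varepsilon\le u_k\le1-\varepsilon\ \text{ and }\ \pi_k\le\pi_*\quad\Longrightarrow\quad y_k\ge\gamma_0(u_k)-\varepsilon.$$

We can now give the classification.

**Theorem 2 (Limiting shapes).** *Consider systems without retrials.*

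*(a) The limiting shapes of patient systems are exactly the laws in $\mathcal C_+$.*

*(b) The limiting shapes of impatient systems are exactly the laws in $\mathcal C_-$.*

*(c) Every law on $\mathbf R$ is a limiting shape of systems that are patient up to some time and impatient afterwards.*

*Proof.* Steps 1 and 2 show that no other shapes occur in (a) and (b). Step 3 constructs the stated shapes.

*Step 1: reduction to regular chains.* The process $x_1$ has birth rate $\lambda_t$ and death rate
$$D_t(k)=\mu^1_t(k\wedge n_t)+\beta_t(k-n_t)^+.$$
The function $D_t$ is nondecreasing and vanishes at $0$. It is convex for impatient systems and concave for patient ones.

Choose $L$ so large that $x_1$ reaches $L$ before time $T$ with arbitrarily small probability. For an impatient system, represent $x_1$ by the rates $b_k=\lambda_t1_{k<L}$ and $d_k=D_t(k)$. For a patient system, represent $L-x_1$ by $b_k=D_t(L-k)$ and $d_k=\lambda_t$.

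Now mollify the rates in time, add a small positive constant to all $d_k$, and replace the initial point mass by the initial law above with small $\rho$. This gives a regular chain. Solutions of (2) depend continuously on the initial law and on the rates in $L^1[0,T]$, so the change in the law at time $T$ is arbitrarily small.

Reflection exchanges $\mathcal C_+$ and $\mathcal C_-$. It therefore suffices to consider regular chains that satisfy (1), with $\rho_N\to0$ and absorbed mass tending to $0$, and to show that the law of $\xi$ is in $\mathcal C_-$.

*Step 2: passage to the limit.* At time $T_N$, let $Q_N$ be the piecewise linear function on $[u_{-1},1]$ with $Q_N(u_k)=k$. It differs from the quantile function of the chain by at most $1$. Hence $(Q_N-c_N)/a_N$ converges to the quantile function $Q$ of $\xi$, almost everywhere and boundedly on compact subsets of $(0,1)$.

Let $\chi\ge0$ be smooth and supported in $[\varepsilon_0,1-\varepsilon_0]$, where $0<\varepsilon_0<1/2$. Since $Q_N'=1/\pi_k$ on $(u_{k-1},u_k)$, summation by parts gives, for large $N$,

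$$\int(\gamma_0\chi-\chi')\,Q_N'\,du=\sum_{k=0}^{L}\Big[\frac1{\pi_k}\int_{u_{k-1}}^{u_k}\gamma_0\chi\,du-y_k\chi(u_k)\Big]. \tag{3}$$

Here $y_L\chi(u_L)$ is read as $0$. The number of nonzero terms is at most $Q_N(1-\varepsilon_0)-Q_N(\varepsilon_0)+2=O(a_N)$.

Fix $\varepsilon<\varepsilon_0$. By Lemma 2, for large $N$ each term with $\pi_k\le\pi_*$ is at most $C\varepsilon$, where $C$ depends only on $\chi$. There are at most $1/\pi_*$ other terms, and by Lemma 1 each is at most $C$. Divide (3) by $a_N$, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain $Q''+\gamma_0Q'\le0$ in the sense of distributions, that is,
$$(IQ')'\le0.$$
Thus $IQ'$ is a nonincreasing function, and $Q$ is locally Lipschitz. The function $h=Q\circ\Phi$ has derivative $(IQ')\circ\Phi$, so it is concave. Since $\xi$ has the law of $h(Z)$, that law is in $\mathcal C_-$.

*Step 3: construction.* Suppose that $(x_1^N-N)/a_N\Rightarrow\xi$ at some time, where $a_N\to\infty$ and $a_N=o(N)$. Fix $c\in\mathbf R$ and $s>0$. Set $n=\lfloor N+ca_N\rfloor$ and run one of the following stages for $s$ time units.

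- *Patient stage:* $\lambda=n$, $\mu^1=1$, $\beta=0$. The drift is $(n-x_1)^+$. The total jump rate is at most $2n$, so the martingale part is $O_P(\sqrt N)$. If $a_N/\sqrt N\to\infty$, Gronwall's inequality shows that the new limit is $\xi+(1-e^{-s})(c-\xi)^+$.
- *Impatient stage:* $\lambda=\mu^1=0$, $\beta=1$. Each waiting customer remains independently with probability $e^{-s}$. The new limit is $\xi-(1-e^{-s})(\xi-c)^+$.

Suppose $\xi=h(Z)$ with $h$ strictly increasing, and take $c=h(z)$. The patient stage multiplies the slope of $h$ to the left of $z$ by $e^{-s}$. The impatient stage does the same to the right of $z$. Starting from $\xi=Z$, we thus obtain every strictly increasing piecewise linear $h$ with finitely many kinks, up to an increasing affine map. We use one patient stage for each convex kink, followed by one impatient stage for each concave kink.

It remains to produce the starting limit $Z$.

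- For (a) and (c), take $a_N=N^{2/3}$, $x_1(0)=N$, $n=\lambda=\mu^1=1$ and $\beta=0$, and run for time $a_N^2/2$. With probability tending to $1$, the queue does not reach $0$ and so agrees with a symmetric random walk.
- For (b), take $a_N=\sqrt N$, $x_1(0)=0$, $\lambda=N$ and $\mu^1=\beta=0$, and run for one time unit.

The central limit theorem gives $\xi=Z$ in both cases. The laws constructed are weakly dense in the three stated classes, and the sets of limiting shapes are closed. ∎

Because no scaling is prescribed, the theorem has a form that is uniform in all parameters.

**Corollary 1.** *For each $\varepsilon>0$ there is $V<\infty$ with the following property. In every patient system without retrials and with $Var[x_1(T)]\ge V$, the standardized law of $x_1(T)$ is within Lévy distance $\varepsilon$ of $\mathcal C_+$. The same holds for impatient systems and $\mathcal C_-$.*

*Proof.* Standardized laws are tight. A sequence of counterexamples with variance tending to infinity would have a subsequential limit that contradicts Theorem 2. ∎

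## 5 Limiting shapes with retrials

If the retrial parameters may vary freely, impatience no longer restricts the shape.

**Proposition 2.** *Every law on $\mathbf R$ is a limiting shape of impatient systems with retrials.*

*Proof.* Create a Poisson population of mean $N$ in the service node as above, and then set $\lambda=\mu^1=\mu^2=0$ and $\beta=1$. Choose $\infty=z_0>z_1>\dots>z_m$ and $\sigma_1,\dots,\sigma_m\in[0,1]$. For $j=1,\dots,m$, run for time $N$ with $n=\lfloor N+z_j\sqrt N\rfloor$ and $p=1-\sigma_j$.

With probability tending to $1$, all waiting customers abandon in each stage. Hence $x_2/\sqrt N\Rightarrow h(Z)$, where $h$ is continuous, vanishes below $z_m$, and has slope $\sigma_j$ on $(z_j,z_{j-1})$. Now empty the service node using $n=0$ and $p=1$. Then move the retrial queue into it using $\beta=0$ and $\mu^2=1$. Increasing affine images of the laws of these $h(Z)$ are weakly dense among all laws. ∎

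We therefore turn to the setting of the experiments in [8]. Fix a service rate $\mu_1>0$, a retrial rate $\mu_2>0$, an abandonment rate $\beta>0$ and $p\in[0,1)$. Arrivals and staffing remain arbitrary. Put $q=1-p$ and

$$K=\mu_1(\beta-\mu_1)-\mu_2(\beta p-\mu_1). \tag{4}$$

A *many-server limit* of $x_i$ is a subsequential weak limit of $(x_i^N(T)-\bar x_i^N(T))/\sqrt N$. Here $T$ is fixed, $\sup_t\lambda^N_t+|X^N(0)|=O(N)$, and $n^N_t$ is unrestricted.

**Theorem 3 (Fluid error and skewness).** *Fix the constants above, an index $i\in\{1,2\}$ and a sign $\pm$. The following are equivalent.*

*(a) $\pm\big(E[x_i(T)]-\bar x_i(T)\big)\ge0$ for every choice of $T$, $X(0)$, $\lambda_t$ and $n_t$.*

*(b) Every many-server limit of $x_i$ lies in $\mathcal C_\pm$.*

*(c) The corresponding condition in the following table holds.*

| | sign $+$ | sign $-$ |
|---|---|---|
| service node, $i=1$ | $\beta\le\mu_1$ | $\beta>\mu_1$ and $K\le0$ |
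| retrial queue, $i=2$ | $\beta\le\mu_1$ or $K\ge0$ | never |

*Proof.* Let $e_1,e_2$ be the unit vectors. The drift is $F(t,x)=\lambda_te_1+A_0x+(x_1-n_t)^+\ell$, where
$$A_0=\begin{pmatrix}-\mu_1&\mu_2\\0&-\mu_2\end{pmatrix},\qquad \ell=\binom{\mu_1-\beta}{\beta q}.$$
Put $A_a=A_0+a\ell e_1^{\mathsf T}$ for $a\in[0,1]$.

*Step 1: a sign property.* Assume (c). Suppose that

$$\dot z=A_{a(t)}z+j(t)\ell,\qquad z(0)=0, \tag{5}$$

with measurable $a(t)\in[0,1]$ and integrable $j(t)\ge0$. We claim that $\pm z_i\ge0$. Recall that a linear system with nonnegative off-diagonal coefficients and nonnegative input preserves the nonnegative quadrant.

If $\beta\le\mu_1$, this applies directly and gives $z_1,z_2\ge0$. If $m=\beta-\mu_1>0$, put $w=\beta qz_1+mz_2$. Then

$$\begin{aligned}
\dot w&=-\mu_1w+Kz_2=\Big(\frac Km-\mu_1\Big)w-\frac{K\beta q}{m}z_1,\\
\dot z_2&=aw-(am+\mu_2)z_2+\beta qj,\\
\dot z_1&=\frac{\mu_2}{m}w-\Big(\mu_1+am+\frac{\mu_2\beta q}{m}\Big)z_1-mj.
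\end{aligned} \tag{6}$$

For $K\ge0$, the same fact applies to $(w,z_2)$. For $K\le0$, it applies to $(-w,-z_1)$. This proves the claim.

*Step 2: (c) implies (a) and (b).* For a càdlàg path $\zeta$, let $\Gamma(\zeta)$ be the solution of
$$x(t)=X(0)+\int_0^tF(s,x(s))\,ds+\zeta(t).$$
The map $\Gamma$ is Lipschitz in the uniform norm, with a constant independent of $\lambda$, $n$ and $X(0)$.

For random $\zeta$ with $E\sup|\zeta|<\infty$, the difference $z=E\Gamma(\zeta)-\Gamma(E\zeta)$ satisfies (5). Indeed, $a(t)$ is a difference quotient of $x\mapsto(x-n_t)^+$, and
$$j(t)=E\big(\Gamma_1(\zeta)(t)-n_t\big)^+-\big(E\Gamma_1(\zeta)(t)-n_t\big)^+\ge0.$$
This use of Jensen's inequality follows [2]. We have $X=\Gamma(M)$ for a mean-zero martingale $M$, and $\bar X=\Gamma(0)$. Step 1 therefore gives (a). Taking $\zeta$ with two possible values shows also that $\zeta\mapsto\pm\Gamma_i(\zeta)(T)$ is convex.

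Now consider a many-server sequence. The population is at most its initial value plus the arrivals, so $E\sup|M^N|^2=O(N)$. Hence $E\sup|X^N-\bar X^N|^2=O(N)$. The predictable covariation of $M^N/\sqrt N$ thus differs by $o_P(1)$ from
$$\frac1N\sum_jl_jl_j^{\mathsf T}\int_0^tf_j(s,\bar X^N(s))\,ds.$$
These deterministic functions are uniformly Lipschitz, so they converge along a further subsequence. By the martingale central limit theorem [4, Theorem 7.1.4], $M^N/\sqrt N\Rightarrow B$ along it, where $B$ is a continuous centered Gaussian process.

The functionals
$$H_N(\zeta)=\frac{\Gamma_i^N(\sqrt N\zeta)(T)-\bar x_i^N(T)}{\sqrt N}$$
are uniformly Lipschitz, and $\pm H_N$ is convex. In a Skorokhod representation, $H_N(M^N/\sqrt N)-H_N(B)\to0$. By Theorem 1, the law of $H_N(B)$ lies in the closed class $\mathcal C_\pm$. This gives (b).

*Step 3: a response of the wrong sign.* Assume that (c) fails, and put $r(s)=e_i^{\mathsf T}e^{sA_a}\ell$. We find $s>0$ and $a\in\{0,1\}$, with $a=1$ if $i=2$, such that $\pm r(s)<0$.

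- For $(i,\pm)=(1,+)$ or $(2,-)$, we have $\pm r(0)<0$. Take $a=1$ and small $s$.
- For $(1,-)$, take $a=0$. Then
$$e^{\mu_1s}r(s)=\mu_1-\beta+\beta q\mu_2\int_0^se^{(\mu_1-\mu_2)t}\,dt.$$
This is positive if $\beta\le\mu_1$. Otherwise $K>0$, and as $s\to\infty$ it tends to $+\infty$ if $\mu_2\le\mu_1$, and to $K/(\mu_2-\mu_1)>0$ if $\mu_2>\mu_1$.
- For $(2,+)$, we have $\beta>\mu_1$ and $K<0$, which force $\mu_2>\mu_1$. Use (6) with $a=1$, $j=0$ and $z(0)=\ell$, so that $w(0)=0$ and $z_2=r$. Suppose $r\ge0$ for all time. Then $e^{\mu_1s}w(s)$ is nonincreasing and is negative for $s>0$. Moreover $(e^{\mu_1s}r)'\le e^{\mu_1s}w$. Thus $r$ eventually becomes negative, a contradiction.

*Step 4: (a) and (b) then fail.* Take $X^N(0)=0$, $\lambda^N=N$, $T=1+s$ and $0<\varepsilon<s$. Choose the staffing as follows.

- On $[0,1)$, let $n_t=0$.
- On $[1,1+\varepsilon)$, let the fluid model follow the drift $Ne_1+A_0x$, and set $n_t=\lceil\bar x_1^N(t)\rceil$.
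- On $[1+\varepsilon,T]$, let $n_t=0$ if $a=1$, and $n_t=N^2$ if $a=0$.

By the convergence of $M^N/\sqrt N$ and Gronwall's inequality, $(X^N-\bar X^N)/\sqrt N$ converges weakly to the solution of
$$d\xi=\big(A_0\xi+\psi_t(\xi_1)\ell\big)\,dt+dB,\qquad\xi(0)=0.$$
Here $\psi_t(x)$ equals $x$, $x^+$ and $ax$ on the three intervals. The means also converge, since the second moments are bounded.

The vector $\xi(1)$ is centered Gaussian. Its covariance matrix $\Sigma$ does not depend on $s$ or $\varepsilon$, and the arrival noise gives $\Sigma_{11}>0$. The analytic function $c(s)=e_i^{\mathsf T}e^{sA_a}\Sigma e_1$ is not identically zero. Indeed, $c(0)=\Sigma_{11}$ if $i=1$, and $c'(0)+\mu_2c(0)=\beta q\Sigma_{11}$ if $i=2$. After a small change of $s$, we may assume $c(s)\ne0$.

Let $Y=\xi_1(1)$. Let $\Lambda$ be the value that $\xi_i(T)$ would take, with the same $B$, if $\psi_t(x)$ were $ax$ on the middle interval as well. The pair $(\Lambda,Y)$ is centered Gaussian with $Cov[\Lambda,Y]=c(s)$. Variation of constants gives, with an error measured in $L^3$ as $\varepsilon\to0$,
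$$\begin{aligned}
\xi_i(T)&=\Lambda+\int_1^{1+\varepsilon}r(T-t)\big(\xi_1(t)^+-a\xi_1(t)\big)\,dt\\
&=\Lambda+\varepsilon r(s)(Y^+-aY)+O(\varepsilon^{3/2}).
\end{aligned}$$
Regressing $\Lambda$ on $Y$ shows that $Cov[\Lambda^2,Y^+-aY]=c(s)^2/\sqrt{2\pi\Sigma_{11}}$. The mean and the third central moment of $\xi_i(T)$ are therefore
$$\varepsilon r(s)\sqrt{\frac{\Sigma_{11}}{2\pi}}+o(\varepsilon)\qquad\text{and}\qquad\frac{3\varepsilon r(s)c(s)^2}{\sqrt{2\pi\Sigma_{11}}}+o(\varepsilon).$$
For small $\varepsilon$, both have the sign of $r(s)$. The first contradicts (a) for large $N$. The second contradicts (b), by Proposition 1(a). ∎

## 6 Discussion of the adjusted models

We first return to the experiments in [8]. They use $\mu_1=1$, $\mu_2=0.2$ and $(\beta,p)=(2,0.5)$, $(2,0.7)$ or $(1.5,0.7)$. By (4), $K$ equals $1$, $0.92$ or $0.49$. Theorem 3 shows that with these rates the fluid model never overestimates $E[x_2(t)]$, whatever the arrivals and staffing. This agrees with the constant sign in Table 3 of [8]. For the service node, both signs of the fluid error and both directions of skewness are possible.

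Next, suppose that the correct base distribution were supplied in place of the Gaussian one. The adjusted fluid model would then be exact [8], and one may ask whether the variance equation would be exact too. Without retrials, the true equation is
$$\frac{d}{dt}Var[x_1]=-2\mu^1_tVar[x_1]+2(\mu_t^1-\beta_t)\,Cov[x_1,(x_1-n_t)^+]+E\sum_jf_j(t,X).$$
The adjusted diffusion model uses the derivative of the averaged drift. For a base distribution with no atom at the staffing level, this replaces the covariance by $P(x_1>n_t)\,Var[x_1]$.

Theorem 2 and Proposition 1(b) give the sign of this replacement. Let $\xi$ be a limiting shape of patient systems without retrials, with finite variance, and let $\beta\le\mu^1$. Then
$$(\mu^1-\beta)\,Cov[\xi,(\xi-c)^+]\ \ge\ (\mu^1-\beta)\,P(\xi>c)\,Var[\xi].$$
The same inequality holds for impatient systems and $\beta\ge\mu^1$, because both signs reverse. It is strict if $\beta\ne\mu^1$, $0<P(\xi>c)<1$ and $\xi$ is not Gaussian. Thus, on these limiting shapes, the adjusted variance equation can only overstate the damping. A model built on a non-Gaussian base should use the covariance itself.

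## 7 Conclusion

For Markovian multi-server queues without retrials, the order of the abandonment and service rates determines the set of limiting shapes over all scalings. With retrials and constant parameters, that order and the sign of $K$ determine when the fluid error and the many-server skewness have a fixed direction.

Three questions remain open. Corollary 1 gives no explicit rate. The constructions in Theorem 2 choose the rates freely, so they do not identify the shapes attainable at a prescribed positive ratio $\beta/\mu^1$. Finally, the shape statement in Theorem 3 is proved only under many-server scaling.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $S_k=1-u_k$. Define the hazard rates $r_k=\pi_k/S_{k-1}$ for $0\le k\le L$, and set $r_{-1}=0$. The assertion is equivalent to $r_k\le r_{k+1}$. This is trivial for $k=L-1$, since $r_L=1$. For $0\le k\le L-2$, it says that
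$$c_k:=\log S_{k-1}-2\log S_k+\log S_{k+1}\le0.$$
These inequalities hold at time $0$, because the initial law is log-concave. By (2),
$$\frac d{dt}\log S_j=b_j\frac{r_j}{1-r_j}-d_{j+1}r_{j+1}\qquad(-1\le j<L),$$
where we may set $b_{-1}=2b_0-b_1\ge0$.

Suppose all $c_j\le0$ and $c_k=0$. Then $r_{k-1}\le r_k=r_{k+1}\le r_{k+2}$, so
$$\dot c_k\le\frac{r_k}{1-r_k}(b_{k-1}-2b_k+b_{k+1})-r_k(d_k-2d_{k+1}+d_{k+2})\le0.$$
In the coordinates $\log S_j$, the constraints define a polyhedron. On the open set where all $\pi_j>0$, the vector field is locally Lipschitz and points weakly inward at every boundary point of this polyhedron. The solution stays in that open set, so by Nagumo's invariance theorem [13] it remains in the polyhedron. ∎

*Proof of Lemma 2.* We construct a barrier that relaxes as $\pi_k$ grows, and show that $y_k$ cannot touch it.

*Step 1: the barrier.* Put $\mathcal N[\gamma]=\gamma''+4\gamma\gamma'+2\gamma^3$. From $I'=-\Phi^{-1}$ and $II''=-1$, we get
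$$\gamma_0'<0,\qquad\gamma_0(1-)=-\infty,\qquad\mathcal N[\gamma_0]=(II'')'/I^2=0.$$
Choose $\delta\in(0,\varepsilon/4)$ so small that

$$\gamma_0(u+2\delta)-\delta\ge\gamma_0(u)-\varepsilon\qquad\text{for }u\in[\varepsilon,1-\varepsilon]. \tag{7}$$

Choose $1-\delta<\underline v<\overline v<1$ with $\gamma_0(\underline v)<-1-1/\delta$.

Solve $\mathcal N[\gamma]=2\eta$ with the same value and derivative as $\gamma_0$ at $1/2$. By continuous dependence, we can fix $\eta>0$ so small that $\gamma$ exists and is smooth on $[\delta,\overline v]$, with $\gamma'<0$ and $|\gamma-\gamma_0|\le\delta$. In particular, $\gamma<-1/\delta$ on $[\underline v,\overline v]$.

For constants $\alpha,s\in(0,1)$ to be chosen, set
$$v_k=u_k+\delta+(\pi_k/s)^\alpha.$$
We will prove that, for small $\rho$ and at all times,

$$v_k\le\overline v\quad\Longrightarrow\quad y_k>\gamma(v_k). \tag{8}$$

At time $0$, an index $k<k_0$ has $y_k=(1-\rho)/\pi_k\ge(1-\rho)/\rho$. An index $k\ge k_0$ has $u_k\ge1-\rho$. Thus (8) holds initially if $\rho\le\delta$ and $(1-\rho)/\rho>\max\gamma$.

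*Step 2: the first contact.* Suppose that (8) fails. The set of failure times is closed, so there is a first one, and it is positive.

If $v_j\le\overline v$, then $u_j\le1-\delta$, and Lemma 1 gives $y_j\ge-1/\delta$. Every failing index therefore has $v_j<\underline v$, and was subject to (8) shortly before. Consequently, at the first failure time,

$$y_j\ge\gamma(v_j)\quad\text{whenever }v_j\le\overline v. \tag{9}$$

Moreover, for some $k$ with $v_k<\underline v$, the gap $G=y_k-\gamma(v_k)$ satisfies $G=0$ and $\dot G\le0$.

For the rest of the proof, write $\pi=\pi_k$, $v=v_k$, $y=y_k=\gamma(v)$ and $w=(\pi/s)^\alpha$. Since $w<1$, we have $\pi\le sw<s$. Derivatives of $\gamma$ are evaluated at $v$. Put
$$\theta=1+\alpha wy,\qquad\kappa=1+\alpha w\gamma'\pi.$$
Constants in $O(\cdot)$ depend only on $\delta$ and $\gamma$. They are uniform in $\alpha\in(0,1)$ and in all sufficiently small $s$. The letter $R$ denotes any term of size $O(\alpha\pi^2+\pi^3)$.

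For small $s$, we have $\kappa>0$ and $\pi_{k+1}=\pi/(1-\pi y)<\delta$. Hence $u_{k+1}<1$ and $k+2\le L$. Differentiation gives
$$\dot G=-\kappa\frac{\dot\pi_k}{\pi^2}+\frac{\dot\pi_{k+1}}{\pi_{k+1}^2}-\gamma'\dot u_k.$$
Insert (2), and use $d_{k+2}\ge2d_{k+1}-d_k$ and $b_{k-1}\le2b_k-b_{k+1}$. With
$$U=\frac{\pi_{k+2}-\pi_{k+1}}{\pi_{k+1}^2},\qquad W=\frac{\pi-\pi_{k-1}}{\pi^2},$$
the result is

$$\begin{aligned}
\dot G\ \ge\ &d_{k+1}\Big[U-\frac{y+\theta\gamma'\pi}{1-\pi y}\Big]+b_k\big[\kappa W-y+(\gamma'+y^2)\pi\big]\\
&+(d_{k+1}-d_k)\big[U-y-\alpha w\gamma'\big]+(b_k-b_{k+1})\big[\kappa W-y-\alpha w\gamma'\big].
\end{aligned} \tag{10}$$

The four factors outside the brackets are nonnegative, and the first is positive. The brackets contain no rates. We show that all four are positive.

*Step 3: the right neighbor.* We have
$$v_{k+1}=v+\pi_{k+1}+w\big[(1-\pi y)^{-\alpha}-1\big]=v+\theta\pi+y\pi^2+R.$$
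This is at most $\overline v$ for small $s$, so (9) gives
$$y_{k+1}\ge y+\theta\gamma'\pi+\big(y\gamma'+\tfrac12\gamma''\big)\pi^2+R.$$
The quantity $U=y_{k+1}/(1-\pi_{k+1}y_{k+1})$ increases with $y_{k+1}$. Expanding it, and using $\tfrac12\gamma''+2y\gamma'+y^3=\eta$, we obtain

$$\begin{aligned}
U&\ge y+(\theta\gamma'+y^2)\pi+\big(\tfrac12\gamma''+3y\gamma'+2y^3\big)\pi^2+R\\
&=\frac{y+\theta\gamma'\pi}{1-\pi y}+\eta\pi^2+R.
\end{aligned} \tag{11}$$

*Step 4: the left neighbor.* Suppose $k\ge1$. Then

$$v_{k-1}=v-\pi+w\big[(1+\pi y_{k-1})^{-\alpha}-1\big], \tag{12}$$

and the right side decreases with $y_{k-1}$. Lemma 1 gives $y_{k-1}\ge-1/\delta$, so $v_{k-1}\le v+O(\pi)\le\overline v$. By (9), $y_{k-1}\ge y-O(\pi)$.

Putting this improved bound into (12) gives $v_{k-1}\le v-\theta\pi+R$. A second use of (9) yields
$$y_{k-1}\ge y-\theta\gamma'\pi+\tfrac12\gamma''\pi^2+R.$$
The quantity $W=y_{k-1}/(1+\pi y_{k-1})$ increases with $y_{k-1}$, so
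$$W\ge y-(\theta\gamma'+y^2)\pi+\eta\pi^2+R.$$
Multiplying by $\kappa$ gives

$$\kappa W\ge y-(\gamma'+y^2)\pi+\eta\pi^2+R. \tag{13}$$

If $k=0$, then $W=1/\pi$, and (13) is immediate for small $s$.

*Step 5: choice of constants.* By (11) and (13), the first two brackets in (10) are at least
$$\pi^2\big(\eta-O(\alpha+s)\big).$$
Since $\gamma'<0$ and $\pi\le sw$, the last two are at least
$$\alpha w|\gamma'|-O(\pi)\ \ge\ w\big(\alpha\min|\gamma'|-O(s)\big).$$
Choose first $\alpha$ and then $s$ small enough to make both bounds positive. These choices depend only on $\varepsilon$. Then $\dot G>0$, a contradiction. This proves (8).

Finally, choose $\pi_*\le\min(\varepsilon,s\delta^{1/\alpha})$ so small that every $\rho\le\pi_*$ meets the conditions in Step 1. Under the hypotheses of the lemma, $v_k\le u_k+2\delta\le\overline v$. By (8) and (7),
$$y_k\ge\gamma_0(u_k+2\delta)-\delta\ge\gamma_0(u_k)-\varepsilon.\qquad∎$$
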